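# Polynomial $L^q$ Balls with Non-Integer $q$ Have No Exact Formulation by Analytic Cones of Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Q_n^q\subset\mathbb R^{n+1}$ be the $L^q([-1,1])$ unit ball of the polynomials of degree at most $n$. Devolder, Glineur and Nesterov asked for a structured convex formulation of this constraint when $q\ne2,\infty$. We prove that if $1<q<\infty$, $n\ge6$ and $nq\notin\mathbb Z$, then every exact lifted formulation by semialgebraic constraints and piecewise analytic cones contains a cone of dimension at least $n+1$. The cone over $Q_n^q$ itself has dimension $n+2$. Under the same assumptions, describing $Q_n^q$ by polynomial equations and analytic functions requires functions of $n-1$ variables, and this number suffices. If $q$ is not an integer, $nq\in\mathbb Z$ and $n\ge7$, both lower bounds hold with a loss of one.

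## Introduction: from a sum to an integral

$$\inf\ c^Tx\qquad\qquad\qquad \inf\ \int_{-1}^1\gamma(t)p(t)\,dt$$

$$a_i^Tx=b_i\qquad\qquad\qquad \int_{-1}^1a_i(t)p(t)\,dt=b_i$$

$$\sum_j|x_j|^q\le1\qquad\qquad\qquad\int_{-1}^1|p(t)|^q\,dt\le1$$

$$x\in\mathbb R^{n+1}\qquad\qquad\qquad\qquad \deg p\le n$$

Both problems are convex and have $n+1$ unknowns. On the left, the norm constraint splits into three-dimensional power cones for every real $q\ge1$. On the right, we show that for non-integer $q$ and $n\ge7$ it does not split exactly into piecewise analytic cones of dimension less than $n$. This remains true when semidefinite constraints of any size and integer variables are allowed as well.

### Motivations and earlier work

- The problem on the right is the approximation $(P_n^q)$ of Devolder, Glineur and Nesterov [1]. They make it quadratic for $q=2$ and semidefinite for $q=\infty$, and leave the other exponents open. Showing that the ball is not semialgebraic would not settle their question, since the ball on the left is not semialgebraic for irrational $q$ either.
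- Fawzi, Averkov and Saunderson rule out lifts over products of small cones by means of neighborliness (see [2]). That obstruction does not apply to a strictly convex ball.
- Our question is related to Hilbert's thirteenth problem. Ostrowski [3] gave a function that is not a superposition of algebraic functions and univariate analytic functions. His reason is that it satisfies no algebraic differential equation, whereas our function satisfies many. Randriambololona [4] proved that restricted analytic functions of a bounded number of variables do not define all global subanalytic sets. We need a sharp bound for one prescribed set.
- Testing definability with derivations comes from Ax [5] and Wilkie [6]. The connection form in Lemma 7 is the one used by Blázquez-Sanz, Casale, Freitag and Nagloo [7].

### Outline

1. Problem description
2. Describing the constraint with $n-1$ variables
3. Impossibility of using fewer variables
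4. Conclusion

## 1. Problem description

Identify polynomials with their coefficient vectors, and put
$$Q_n^q=\{p:\ \deg p\le n,\ \|p\|_{L^q([-1,1])}\le1\}.$$
A *conic formulation* is an identity
$$Q_n^q=\{p:\ \exists y,\ (p,y)\in S,\ A_j(p,y)\in\mathcal K_j\ \ (j=1,\dots,m)\}.\tag{1}$$
Here $S$ is semialgebraic, the maps $A_j$ are affine, the $\mathcal K_j$ are cones, and some coordinates of $y$ may be required to be integers.

A set is *piecewise analytic* if it is a countable union of real-analytic submanifolds. We measure the cost of a description as follows.

**Definition.** A *basic set of arity at most $k$* has the form
$$Z=\{z\in U:\ P_i(z,g_1(z),\dots,g_m(z))=0\ \text{ for all }i\}.$$
Here $U\subset\mathbb R^N$ is open, the $P_i$ are finitely many real polynomials, and each $g_j$ is a real-analytic function of at most $k$ of the coordinates. The *arity* $\operatorname{ar}(S)$ of a set $S$ is the least $k$ for which $S$ is a countable union of coordinate projections of such sets.

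**We know:**

- Sets of arity at most $k$ are closed under countable unions, finite intersections, products and projections.
- Open sets, countable sets and semialgebraic sets have arity $0$. An analytic submanifold of dimension $k$ is locally a graph, so it has arity at most $k$.
- Exponential, power, $\ell_r$-norm and relative entropy cones have arity at most $1$, whatever their dimension. So do Schatten norm and quantum relative entropy cones, because spectral decomposition is semialgebraic.
- A piecewise analytic cone in $\mathbb R^d$, $d\ge2$, has arity at most $d-2$. Indeed, apart from the origin it is obtained by scaling its sections $z_i=\pm1$. These are piecewise analytic subsets of $\mathbb R^{d-1}$, whose pieces are open or have dimension at most $d-2$.

In particular, (1) implies $\operatorname{ar}(Q_n^q)\le\max_j\operatorname{ar}(\mathcal K_j)$.

**We want:** an upper bound on $\operatorname{ar}(Q_n^q)$ (Part 2) and a lower bound (Part 3).

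## 2. Describing the constraint with $n-1$ variables

**Aim.** Homogeneity reduces the norm to a function of $n$ variables. We remove one more.

**How.** We treat the two endpoints separately and normalize two roots.

**Proposition 1.** *For $n\ge2$ and $1\le q\le\infty$, we have $\operatorname{ar}(Q_n^q)\le n-1$. If $q$ is an integer or $\infty$, then $Q_n^q$ is semialgebraic.*

*Proof.* The case $q=\infty$ follows from the Tarski–Seidenberg theorem. Let $q<\infty$ and $\Phi(p)=\int_{-1}^1|p|^q$. Since $\Phi(cp)=|c|^q\Phi(p)$, it is enough to describe the graph of $\Phi$ on monic polynomials.

Sort these by degree, by the multiplicities of their real and non-real roots, and by the order of the real roots and the points $\pm1$, equalities included. There are finitely many types. Each type is parametrized by an open semialgebraic subset of some $\mathbb R^r$. The parameters are the real roots other than $\pm1$, and the real and imaginary parts of the roots in the upper half-plane.

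Cut $[-1,1]$ at the real roots and rescale each piece to $[0,1]$. The integrand becomes $\tau^\alpha(1-\tau)^\beta$ times a function analytic in $\tau\in[0,1]$ and in the parameters. So $\Phi$ is analytic on each type, and it is polynomial there if $q$ is an integer. This proves the second claim, and proves the first on the types with $r\le n-1$.

If $r=n$, there are $n$ simple roots, all different from $\pm1$. Choose two of them of the form $b\pm\rho$ or $b\pm i\rho$, with $b$ real and $\rho>0$. Then
$$p(b+\rho\tau)=\rho^n(\tau^2\mp1)R(\tau),$$
with $R$ monic of degree $n-2$. Locally, fix a real $\lambda$ that is not a root of the right side, and set
$$g(R,\sigma)=\int_\lambda^\sigma|(\tau^2\mp1)R(\tau)|^q\,d\tau .$$
This is a function of $n-1$ variables. By the same cutting argument it is analytic near both arguments in the identity
$$\Phi(p)=\rho^{nq+1}\Big[g\Big(R,\frac{1-b}\rho\Big)-g\Big(R,\frac{-1-b}\rho\Big)\Big].$$
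Countably many such local identities cover the type. ∎

## 3. Impossibility of using fewer variables

In §§3.1–3.5 we assume
$$1<q<\infty,\qquad n\ge6,\qquad nq\notin\mathbb Z.\tag{H}$$
On $\Omega=\{1<x_1<\dots<x_n<2\}$, put
$$p_x(t)=\prod_{i=1}^n(x_i-t),\qquad F(x)=\int_{-1}^1p_x(t)^q\,dt .$$
The epigraph of $F$ is $\{(x,\sigma):x\in\Omega,\ \sigma>0,\ \sigma^{-1/q}p_x\in Q_n^q\}$. Hence
$$\operatorname{ar}(\operatorname{epi}F)\le\max\{1,\operatorname{ar}(Q_n^q)\}.\tag{2}$$

**Aim.** Show that $\operatorname{ar}(\operatorname{epi}F)\ge n-1$.

**How.** We attach to each analytic function in a description an ideal in a Lie algebra of derivations.

### 3.1 Plan of the proof

**We will show:**

- A derivation that lies in all these ideals annihilates $F$ (Step 1).
- A simple Lie algebra acts on the periods of $p_x^q\,dt$, and this action involves all $n-2$ affine invariants of the roots (Step 2).
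- If every function has at most $n-2$ variables, iterated commutators give a derivation that lies in all the ideals and does not annihilate $F$ (Step 3).

### 3.2 Tool: symmetries and their ideals

A *$\Delta$-field* is a field $\mathbb K\supset\mathbb C(x_1,\dots,x_n)$ with commuting derivations $\partial_1,\dots,\partial_n$ that extend the partial derivatives. Let $\mathcal L$ be their $\mathbb K$-span.

Call a tuple $u=(u_1,\dots,u_k)$ *independent* if its gradients are linearly independent over $\mathbb K$. Complete it by some of the $x_i$ to an independent tuple $v=(v_1,\dots,v_n)$. Let $\partial'_1,\dots,\partial'_n$ be the basis of $\mathcal L$ dual to $v$. These derivations commute, because their brackets lie in $\mathcal L$ and vanish on $v$. The field of "functions of $u$" is
$$C_u(\mathbb K)=\{c:\nabla c\in\operatorname{span}(\nabla u_1,\dots,\nabla u_k)\}=\bigcap_{b>k}\ker\partial'_b .$$
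It is stable under all the $\partial'_b$ and is algebraically closed in $\mathbb K$. For the empty tuple it is the field of constants, denoted $\mathcal C$.

A *symmetry* is a derivation of $\mathbb K$ that commutes with the $\partial_i$ and vanishes on $\mathcal C(x)$. The symmetries form a Lie algebra $\mathfrak s$ over $\mathcal C$. Put
$$I_u=\{D\in\mathfrak s:\ D\text{ coincides on }C_u(\mathbb K)\text{ with an element of }\mathcal L\}.$$

**Lemma 2.** *$I_u$ is an ideal of $\mathfrak s$.*

*Proof.* For $D\in\mathfrak s$, put $D'=D-\sum_b(Dv_b)\partial'_b$. Then $D\in I_u$ if and only if $D'$ vanishes on $C_u$. The bracket $[D',\partial'_b]$ lies in $\mathcal L$ and vanishes on $v$, so it is zero. Thus $D'$ preserves $C_u$.

If $D\in I_u$ and $E\in\mathfrak s$, it follows that $[D',E']$ vanishes on $C_u$. This bracket differs from $[D,E]$ by an element of $\mathcal L$. ∎

The next lemma produces symmetries from arbitrary derivations. For a derivation $\delta$, write $\bar\delta=\delta-\sum_i(\delta x_i)\partial_i$.

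**Lemma 3.** *Let $K$ be a $\Delta$-field. Consider finitely many pairs $(u,\delta)$, where $u$ is an independent tuple in $K$ and $\delta$ is a derivation of $K$ vanishing on $C_u(K)$. There is one $\Delta$-extension $\mathbb K\supset K$ in which each pair has a symmetry $D\in I_u$ such that:*

1. *if $\alpha_l,\beta_l\in K$ and $\sum_l\alpha_l\bar\delta\beta_l\ne0$, then $\sum_l\alpha_lD\beta_l\ne0$;*
2. *$D=\bar\delta$ on every $\Delta$-subfield of $K$ that contains $u$ and on which $\bar\delta$ commutes with the $\partial_i$.*

*Proof.* Replace $\delta$ by $\delta-\sum_b(\delta v_b)\partial'_b$. This leaves $\bar\delta$ unchanged, and now $\delta$ vanishes on both $v$ and $C_u(K)$. On a subfield as in 2, the bracket $[\delta,\partial'_b]$ agrees with an element of $\mathcal L$ that vanishes on $v$. So it is zero there.

*One extension step.* Let $K\subset E\subset E_1$ be $\Delta$-fields, and let $\varepsilon:E\to E_1$ be a derivation vanishing on $v$ and $C_u(E)$.

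A differential field is linearly disjoint, over its constants, from the constants of any extension [8, Ch. II, §1]. Applied to $\partial'_{k+1},\dots,\partial'_n$, this says that $E$ and $C_u(E_1)$ are linearly disjoint over $C_u(E)$. So $\varepsilon$ extends to their compositum, with value zero on $C_u(E_1)$. In characteristic zero it extends further to a derivation of $E_1$.

Embed $E_1$ in $E_2=\operatorname{Frac}E_1[[T_1,\dots,T_n]]$ by the Taylor map $f\mapsto\sum_\alpha(\partial'^\alpha f)T^\alpha/\alpha!$. Under this embedding $\partial/\partial T_b$ extends $\partial'_b$. The derivations $\partial_i=\sum_b(\partial_iv_b)\,\partial/\partial T_b$ commute, since their brackets vanish on $v$. They make $E_2$ a $\Delta$-extension of $E_1$. Define
$$\varepsilon^+f=\sum_\alpha\varepsilon(\partial'^\alpha f)\,T^\alpha/\alpha! .$$
This is a derivation from the embedded field $E_1$ to $E_2$, with the following properties:

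- It commutes with the $\partial'_b$, and it vanishes on $v$ and $C_u(E_1)$.
- The constant term of $\sum\alpha_l\varepsilon^+\beta_l$ is $\sum\alpha_l\varepsilon\beta_l$.
- It agrees with $\varepsilon$ on every $\partial'$-stable subfield on which $\varepsilon$ commutes with the $\partial'_b$.

*Iteration.* Apply this step to the pairs in cyclic order, infinitely often. Start each pair with $\varepsilon=\delta$, and always take $E_1$ to be the last field constructed. From the second visit to a pair onwards, the new derivation extends the previous one.

On the union $\mathbb K$, each pair thus yields a derivation $D'$ that commutes with its $\partial'_b$ and vanishes on $C_u(\mathbb K)$. Put $D=D'-\sum_i(D'x_i)\partial_i$. The brackets $[D,\partial_i]$ lie in $\mathcal L$ and vanish on $x$, so they are zero. Hence $D\in I_u$. Properties 1 and 2 follow from the last two items above, at the first visit. ∎

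### 3.3 STEP 1: from a description to ideals

**Proposition 4.** *Suppose that $\operatorname{ar}(\operatorname{epi}F)\le k$. Then there are a point $x^0\in\Omega$ and independent tuples $u^1,\dots,u^m$ of length at most $k$, in the field $K$ of meromorphic germs at $x^0$, such that in every $\Delta$-extension of $K$*
$$D\in I_{u^1}\cap\dots\cap I_{u^m}\quad\Longrightarrow\quad DF=0.$$

*Proof.* We first desingularize the description, in the manner of Wilkie [6]. Let $Z$ be one of its basic sets, and let $\operatorname{pr}$ be the projection to $(x,\sigma)$. Let $\mathcal A$ be the ring generated by the coordinates, the coefficients of the $P_i$, and all partial derivatives of the $g_j$, including the $g_j$ themselves. It is countable and closed under differentiation.

Fix $z^0\in Z$ and let $\mathfrak p=\{f\in\mathcal A:f(z^0)=0\}$. Choose $f_1,\dots,f_r\in\mathfrak p$ with independent differentials at $z^0$, with $r$ maximal. Let $N$ be the manifold of regular common zeros of the $f_l$.

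By Cramer's rule, the tangent bundle of $N$ near $z^0$ is spanned by vector fields with coefficients in $\mathcal A$. By maximality of $r$, these fields map $\mathfrak p$ into $\mathfrak p$. Every $f\in\mathfrak p$ therefore has zero Taylor series along $N$, and so vanishes on $N$ near $z^0$.

Apply this to the equations of $Z$, and to those Jacobian minors of $(f_1,\dots,f_r,\operatorname{pr})$ that vanish at $z^0$. We get a neighborhood of $z^0$ in $N$ that lies in $Z$ and on which $\operatorname{pr}$ has constant rank. After shrinking, $\operatorname{pr}$ maps it submersively onto a connected analytic submanifold $\Sigma$. Since $\mathcal A$ is countable, $\operatorname{epi}F$ is a countable union of such $\Sigma$.

A piece $\Sigma$ of dimension $n+1$ is open, so it misses the graph of $F$. A piece of dimension less than $n$ projects to a null set in $\Omega$. Hence $\sigma-F(x)$ vanishes on a subset of positive measure of some piece of dimension $n$. By analyticity, that piece is an open part of the graph.

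Near some $x^0$ we can therefore choose an analytic map $z(x)\in N$ with $\operatorname{pr}z(x)=(x,F(x))$. Since $\sigma-F(x)$ vanishes locally on $N$, there are $\lambda_l\in K$ such that
$$d\sigma-\sum_i\partial_iF\,dx_i=\sum_l\lambda_l\,df_l\qquad\text{at }z(x).\tag{3}$$

Let $u^j$ be a maximal independent subtuple of those coordinates of $z(x)$ on which $g_j$ depends. These coordinates and all the germs $(\partial^\alpha g_j)\circ z$ lie in $C_{u^j}$. Elements of $\mathcal L$ obey the chain rule. So any $D\in\bigcap_jI_{u^j}$ satisfies
$$D(f\circ z)=\sum_b\frac{\partial f}{\partial z_b}(z)\,Dz_b$$
for the generators $f$ of $\mathcal A$, and hence for all $f\in\mathcal A$. Evaluate (3) on the vector $Dz$. Since $Dx_i=0$ and $f_l\circ z=0$, we get $DF=0$. ∎

### 3.4 STEP 2: the periods of $p_x^q\,dt$

From now on, $K$ is the field of meromorphic germs at a point $x^0\in\Omega$. Put
$$w_\pm=p_x(\pm1)^q,\qquad y_i=\int_{-1}^1\frac{p_x(t)^q}{x_i-t}\,dt .$$
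Differentiation, partial fractions and integration by parts give
$$\partial_iF=qy_i,\qquad(nq+1)F=q\sum_ix_iy_i+w_++w_-,\tag{4}$$
$$dy_i=q\sum_{j\ne i}(y_i-y_j)\,d\log(x_i-x_j)+\Big(\frac{w_-}{x_i+1}-\frac{w_+}{x_i-1}\Big)dx_i,\qquad q\sum_iy_i=w_--w_+ .\tag{5}$$

The *homogeneous system* is (5) with $w_\pm$ replaced by $0$. It has rank $n-1$ on the space $X\subset\mathbb C^n$ of points with distinct coordinates. We obtain $n-1$ solutions by integrating over the segments $e_a=[x_a,x_{a+1}]$, using one branch of $p_x^q$ on the lower half-plane.

Their monodromy is the classical reduced Burau representation [9, 10, 11]. Put $\zeta=e^{2\pi iq}$. A half-turn exchanging $x_a$ and $x_{a+1}$ acts on $V=\bigoplus_a\mathbb Ce_a$ by
$$r_a:\qquad e_{a-1}\mapsto e_{a-1}+e_a,\qquad e_a\mapsto-\zeta e_a,\qquad e_{a+1}\mapsto e_{a+1}+\zeta e_a,$$
and fixes the other segments. Let $\Gamma$ be the group generated by the $r_a$. Loops in $X$ give a subgroup $\Gamma_0$ of finite index.

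The group $\Gamma$ is irreducible. Indeed, $r_a-1$ has image $\mathbb Ce_a$, and an invariant subspace containing one $e_a$ contains them all. A proper invariant subspace therefore consists of fixed vectors $\sum c_ae_a$. Their coordinates satisfy
$$c_{a-1}-(1+\zeta)c_a+\zeta c_{a+1}=0,\qquad c_0=c_n=0.$$
So $c_a$ is proportional to $1-\zeta^{-a}$, and $\zeta^n\ne1$ forces $c=0$.

The linear relations among our $n-1$ solutions form a proper $\Gamma$-invariant subspace, so there are none. The first $n-1$ components of the solutions thus form a matrix $Y\in GL_{n-1}(K)$. It satisfies $dY=AY$, where $A$ is a matrix of rational 1-forms defined over $\mathbb Q(q)$.

Finally, introduce the affine invariants
$$\kappa_i=\frac{x_i-x_1}{x_2-x_1},\qquad i=3,\dots,n.$$

**Lemma 5.** *Let $x:Z\to X$ be a morphism from a smooth connected complex algebraic curve. If every loop of $Z$ has scalar monodromy, then all the $\kappa_i$ are constant on $Z$.*

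*Proof.* **Case $q$ irrational.** At a point of the smooth completion of $Z$, let $o_{ij}$ be the order of $x_i-x_j$. The pulled-back system has at most a simple pole there, with residue $q\Lambda$, where
$$(\Lambda y)_i=\sum_{j\ne i}o_{ij}(y_i-y_j)\qquad\text{on the hyperplane }\sum_iy_i=0.$$
The eigenvalues of the local monodromy are the numbers $e^{2\pi iq\lambda}$, with $\lambda$ an eigenvalue of $\Lambda$. So $\Lambda$ cannot have two distinct integer eigenvalues.

Let $o=\min o_{ij}$ and $o_{ab}=\max o_{ij}$, and suppose $o_{ab}>o$. The inequality $o_{ij}\ge\min(o_{il},o_{lj})$ has two consequences.

- The set $S=\{a\}\cup\{i:o_{ai}>o\}$ is proper, and $o_{ij}=o$ for $i\in S$, $j\notin S$. So $\mathbf 1_S-\frac{|S|}n\mathbf 1$ is an eigenvector with eigenvalue $no$.
- We have $o_{ai}=o_{bi}$ for $i\ne a,b$. So $\mathbf 1_{\{a\}}-\mathbf 1_{\{b\}}$ is an eigenvector with eigenvalue $2o_{ab}+\sum_{i\ne a,b}o_{ai}>no$.

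This is a contradiction. Hence at each point all the $o_{ij}$ are equal. The $\kappa_i$ have no poles, so they are constant.

**Case $q$ rational.** This is an infinitesimal Torelli argument. Let $s\ge2$ be the denominator of $q$, so that $s\nmid n$. Choose $\mu\in[\frac16,\frac12]$ with exact denominator $s$. One can take $\frac12$ if $s=2$, $\frac12-\frac1{2s}$ if $s$ is odd, $\frac12-\frac1s$ if $4\mid s$, and $\frac12-\frac2s$ otherwise. Then $n\mu\notin\mathbb Z$, and $h=\lfloor n\mu\rfloor$ satisfies $1\le h\le n-2$.

Write $p=p_x$, and consider the family of compact Riemann surfaces $\eta^s=p(t)$ over $Z$. Let $H\subset H^1$ be the eigenspace of the deck group with the character of $p^{-\mu}dt$. Its monodromy is dual to the Burau representation at $e^{-2\pi i\mu}$ [10, 11].

That number is a Galois conjugate of $\zeta$, so the monodromy on $H$ is scalar too. It is also finite, because its determinants are powers of a root of unity. After passing to a finite cover of $Z$, it is trivial.

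Deligne's theorem of the fixed part [12, §4.1] says that, in a smooth projective family over a smooth algebraic base, the Hodge components of a global flat class are flat. Hence $H\cap H^{1,0}$ is a flat subbundle. It consists of the square-integrable forms $R(t)p^{-\mu}dt$ with $R$ rational. These are the forms in which $R$ is a polynomial of degree at most $h-1$.

Let a dot denote the derivative in a local coordinate of $Z$. For $0\le l\le h-1$, flatness says that the derivative of $t^lp^{-\mu}dt$ has the same periods as some $S_lp^{-\mu}dt$ with $\deg S_l\le h-1$. The difference is $d(R_lp^{-\mu})$ with $R_l$ rational in $t$. Thus
$$-\mu t^l\dot p=R_l'p-\mu R_lp'+S_lp .$$
Comparing pole orders shows that $R_l$ is a polynomial. Comparing degrees, and using $n\mu\notin\mathbb Z$, gives $\deg R_l\le h$. Setting $t=x_i$ gives $R_l(x_i)=-x_i^l\dot x_i$.

For $l<h-1$, the polynomial $R_{l+1}-tR_l$ therefore has $n$ roots and degree at most $h+1<n$. So it is zero. It follows that $R_{h-1}=t^{h-1}R_0$, and hence $\deg R_0\le1$. The velocities $\dot x_i=-R_0(x_i)$ are those of an affine motion, so $\dot\kappa_i=0$. ∎

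The next proof uses standard arguments on reflection groups, as in Beukers and Heckman [13].

**Lemma 6.** *There is a simple Lie algebra $\mathfrak g\subset\mathfrak{gl}(V)$, acting irreducibly, with the following properties.*

1. *For each $\xi\in\mathfrak g$, there is a derivation $\delta_\xi$ of $\mathbb C(x,Y)$ over $\mathbb C(x)$ that commutes with the $\partial_i$ and satisfies $\delta_\xi Y=Y\xi$.*
2. *Let $\mathcal C\supset\mathbb C$ be a field. Every Lie subalgebra $\mathfrak a\subset\mathfrak{gl}_{n-1}(\mathcal C)$ that is normalized by $\mathfrak g$ and contains a non-scalar matrix contains $\mathfrak g$.*

*Proof.* We use the following remark. Suppose that $V=V_1\otimes V_2$ and that $B_1$ is not scalar. Choose $f\in V_1$ with $f$ and $B_1f$ independent. Then
$$B_1\otimes B_2-1\quad\text{and}\quad B_1\otimes1-1\otimes B_2\quad\text{are injective on }f\otimes V_2 .\tag{6}$$
Since $r_a-1$ has rank one, $r_a$ is therefore not a tensor product of two matrices of sizes at least $2$.

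*Irreducibility.* Let $G$ be the identity component of the Zariski closure of $\Gamma$. By Clifford's theorem, $\Gamma$ permutes the $G$-isotypic components of $V$ transitively.

Suppose that $r_a$ moves a component. Then $r_a-1$ is injective on it, so it is a line. On the sum of the lines in its cycle, $r_a$ has at least two eigenvalues, all distinct and with sum zero. This is impossible, because the only eigenvalues of $r_a$ are $1$ and $-\zeta$, and $\zeta\ne1$.

So there is one component. That is, $V=V_1\otimes V_2$, where $G$ acts irreducibly on $V_1$ and trivially on $V_2$, and $\Gamma$ acts by tensor products. By the remark, one factor has dimension one. If it is $V_1$, a subgroup of finite index in $\Gamma$ is scalar. A finite cover of a generic line in $X$ then contradicts Lemma 5. Hence $G$ is irreducible, and $\mathfrak g=[\operatorname{Lie}G,\operatorname{Lie}G]$ is semisimple and irreducible.

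*Simplicity.* Suppose that $\mathfrak g=\mathfrak g_1\oplus\mathfrak g_2$ with $\mathfrak g_1$ simple and $\mathfrak g_2\ne0$. Write $V=V_1\otimes V_2$ accordingly. The element $r_1$ cannot normalize $\mathfrak g_1$, since it would then be a tensor product. So it conjugates $\mathfrak g_1$ into $\mathfrak g_2$, which gives $\dim V_1\le\dim V_2$.

For $0\ne\xi\in\mathfrak g_1$, the matrix $\xi-r_1\xi r_1^{-1}$ has rank at most $2$. By (6), its rank is at least $\dim V_2$. Hence $\dim V\le4$, which contradicts $n\ge6$.

*Property 1.* The ideal of algebraic relations of $Y$ over $\mathbb C(x)$ is stable under right multiplication by $\Gamma_0$. It is therefore stable under $G$ and its Lie algebra. So $\delta_\xi$ is well defined. It commutes with the $\partial_i$ because $dY=AY$.

*Property 2.* We may assume that $\mathcal C$ is algebraically closed. The algebra $\mathfrak k=\mathcal C\mathfrak g+\mathfrak a$ is irreducible. It is thus the sum of a semisimple algebra $\mathfrak k'\supset\mathfrak g$ and a space of scalars.

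If $\mathfrak k'$ were not simple, $V\otimes\mathcal C$ would be a tensor product of two nontrivial $\mathfrak g$-modules. The endomorphisms of each factor contain both the trivial and the adjoint module. The commutant of $\mathfrak g$ would then have dimension at least $2$, contrary to Schur's lemma. So $\mathfrak k'$ is simple, and the non-scalar ideal $\mathfrak a$ of $\mathfrak k$ contains it. ∎

### 3.5 STEP 3: a symmetry that lies in every ideal

We need two kinds of derivations. The first comes from the roots, and the second from an endpoint of the interval.

**Lemma 7.** *Let $u$ be an independent tuple in $K$ such that some $\kappa_i\notin C_u(K)$. Then some derivation $\delta$ of $K$ vanishes on $C_u(K)$ and makes $Y^{-1}\bar\delta Y$ non-scalar.*

*Proof.* Suppose not. Let $\mathcal V$ be the Zariski closure of the point $(x,Y)$ in $X\times GL_{n-1}$ over the field $C_u(K)$. Every derivation of its function field over $C_u(K)$ extends to $K$. So the traceless part of the form $Y^{-1}(dY-AY)$ vanishes on the smooth locus of $\mathcal V$. Also $\kappa_i$ is transcendental over $C_u(K)$, so it is non-constant on $\mathcal V$.

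These data are defined over a finitely generated extension of $\mathbb Q(q)$, which embeds in $\mathbb C$ over $\mathbb Q(q)$. We obtain a complex variety with the same two properties. In its smooth locus, choose a smooth connected algebraic curve on which $\kappa_i$ is non-constant.

On this curve, the single-valued matrix $Y$ satisfies $dY=AY+\omega Y$ for a scalar form $\omega$. Then $e^{-\int\omega}Y$ is a fundamental solution of the homogeneous system with scalar monodromy. This contradicts Lemma 5. ∎

Put $u^*=(x_2-x_1,\dots,x_n-x_1)$, so that $C_{u^*}$ is the kernel of $\sum_i\partial_i$. The field
$$E_*=C_{u^*}(K)(x_1,w_+,w_-)$$
is a $\Delta$-subfield of $K$. It contains the entries of $Y$, because the homogeneous system gives $\sum_i\partial_iY=0$.

**Lemma 8.** *$F$ is transcendental over $E_*$.*

*Proof.* Otherwise, restrict an algebraic relation to the line $b\mapsto x-b\mathbf 1$ through a generic real point $x$ near $x^0$. The coefficients taken from $C_{u^*}(K)$ are constant on this line. Hence
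$$\varphi(b)=F(x-b\mathbf 1)=\int_{b-1}^{b+1}p_x(t)^q\,dt$$
is algebraic over $\mathbb C\big(b,\,p_x(b+1)^q,\,p_x(b-1)^q\big)$.

Let $b+1$ run through a Pochhammer loop around $x_1$ and $x_2$, inside the half-plane $\operatorname{Re}t<3$. Then $b-1$ stays in a half-plane without roots. Both powers return to their initial branches, while $\varphi$ increases by a nonzero multiple of
$$(1-\zeta)^2\int_{x_1}^{x_2}|p_x|^q\,dt\ne0 .$$
Repeating the loop gives infinitely many roots of one nonzero polynomial, which is impossible. ∎

**Proposition 9.** *Under (H), $\operatorname{ar}(\operatorname{epi}F)\ge n-1$.*

*Proof.* Suppose that the arity is at most $n-2$, and take $x^0$ and $u^1,\dots,u^m$ from Proposition 4. Call $u^j$ *ordinary* if some $\kappa_i\notin C_{u^j}(K)$.

If $u^j$ is not ordinary, its gradients span the $n-2$ independent vectors $\nabla\kappa_i$. Since $u^j$ has length at most $n-2$, the two spans are equal. So $\sum_i\partial_i$ annihilates $u^j$. In every $\Delta$-extension we then have $C_{u^j}\subset C_{u^*}$, and hence
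$$I_{u^*}\subset I_{u^j}\qquad\text{for every }u^j\text{ that is not ordinary.}\tag{7}$$

Apply Lemma 3 to the following pairs:

- the empty tuple, with an extension to $K$ of $\delta_\xi$, for each $\xi$ in a basis of $\mathfrak g$;
- each ordinary $u^j$, with the derivation given by Lemma 7;
- the tuple $u^*$, with a derivation that vanishes on $E_*$ and sends $F$ to $1$, which exists by Lemma 8.

We work in the resulting field $\mathbb K$, with constants $\mathcal C$. The last pair gives $D_*\in I_{u^*}$ with $D_*|_{E_*}=0$ and $D_*F\ne0$.

*The ordinary tuples.* For $D\in\mathfrak s$, the matrix $DY$ solves the same system as $Y$. So $\tau(D)=Y^{-1}DY$ has constant entries, and $\tau:\mathfrak s\to\mathfrak{gl}_{n-1}(\mathcal C)$ is a homomorphism of Lie algebras.

The pairs of the first kind give $\mathfrak g\subset\tau(\mathfrak s)$. For ordinary $u^j$, the image $\tau(I_{u^j})$ contains a non-scalar matrix by property 1 of Lemma 3. It is normalized by $\mathfrak g$ by Lemma 2. So it contains $\mathfrak g$ by Lemma 6.

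If the images of two ideals $I,I'$ contain $\mathfrak g$, then so does the image of $I\cap I'$, because $[I,I']\subset I\cap I'$ and $[\mathfrak g,\mathfrak g]=\mathfrak g$. Therefore the ideal
$$J=[\mathfrak s,\mathfrak s]\cap\bigcap_{u^j\text{ ordinary}}I_{u^j}$$
satisfies $\mathfrak g\subset\tau(J)$.

*The last commutator.* Write $\hat y=(y_1,\dots,y_{n-1})^T$. Since $D_*w_\pm=0$, the vector $D_*y$ solves the homogeneous system. So $D_*\hat y=Yc$ with $c\in\mathcal C^{n-1}$. If $c$ were zero, (5) would give $D_*y=0$ and (4) would give $D_*F=0$. Hence $c\ne0$.

Choose $\xi\in\mathfrak g$ with $\xi c\ne0$, and choose $D\in J$ with $\tau(D)=\xi$. The logarithmic derivatives of $w_\pm$ are rational, so every symmetry multiplies each of $w_\pm$ by a constant. Since $D\in[\mathfrak s,\mathfrak s]$, it follows that $Dw_\pm=0$. Thus $D\hat y=Yc'$ for some constant vector $c'$. As $D_*Y=0$, we obtain
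$$[D,D_*]\,\hat y=D(Yc)-D_*(Yc')=Y\xi c\ne0 .$$

On the other hand, $[D,D_*]$ lies in $J\cap I_{u^*}$, and hence by (7) in every $I_{u^j}$. By Proposition 4 it annihilates $F$. It therefore annihilates each $y_i=\partial_iF/q$, which is a contradiction. ∎

### 3.6 Final results

**Theorem 10.** *Let $q>1$ be a real number that is not an integer.*

**(a)** *If $n\ge6$ and $nq\notin\mathbb Z$, then*
$$\boxed{\operatorname{ar}(Q_n^q)=n-1}$$
*and every conic formulation (1) with piecewise analytic cones contains a non-semialgebraic cone of dimension at least $n+1$.*

**(b)** *If $n\ge7$ and $nq\in\mathbb Z$, then $n-2\le\operatorname{ar}(Q_n^q)\le n-1$, and every such formulation contains a non-semialgebraic cone of dimension at least $n$.*

*In both cases there is no formulation (1) with semidefinite, exponential, power, $\ell_r$-norm or relative entropy cones, whatever their number and sizes.*

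*Proof.* The upper bounds are Proposition 1. In case (a), the lower bound follows from Proposition 9 and (2). In case (b), we have $(n-1)q\notin\mathbb Z$, and we apply (a) to the linear section $Q_{n-1}^q$ of $Q_n^q$.

By Part 1, some cone of the formulation has arity at least $\operatorname{ar}(Q_n^q)\ge5$. This cone is not semialgebraic and is none of the listed cones. Its dimension is at least $\operatorname{ar}(Q_n^q)+2$. ∎

On a square, the same obstruction also reaches the odd integers, including $q=1$.

**Corollary 11.** *Let $1\le q\le\infty$. Let $Q_{n,\nu}^q$ be the $L^q([-1,1]^\nu)$ unit ball of the polynomials of total degree at most $n$ in $\nu$ variables. It is semialgebraic if $q$ is even or infinite, and also if $\nu=1$ and $q$ is odd. In every other case, $\operatorname{ar}(Q_{n,\nu}^q)\ge n-2$ for all $n\ge7$.*

*Proof.* For even $q$, the function $\|p\|_q^q$ is a polynomial. The other semialgebraic cases follow from Tarski–Seidenberg and Proposition 1. For non-integer $q$, restrict to polynomials in $t_1$ and use Theorem 10.

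Now let $q$ be odd and $\nu\ge2$. For $0<r<1$,
$$\int_{-1}^1|t^2-r|^q\,dt=\int_{-1}^1(t^2-r)^q\,dt+2r^{q+1/2}\int_{-1}^1(1-t^2)^q\,dt .$$
Let $n'\in\{n-1,n\}$ be odd, and define $p_x$ and $F$ with degree $n'$ and exponent $q+\frac12$. This pair satisfies (H). Since $0<3^{-n'}p_x<1$ on $[-1,1]$, we get
$$\big\|t_2^2-3^{-n'}p_x(t_1)\big\|_q^q=P(x)+\beta F(x),$$
where $P$ is a polynomial and $\beta>0$.

So $(x,\sigma)\in\operatorname{epi}F$ if and only if some $c>0$ satisfies both $c^{-q}=P(x)+\beta\sigma$ and $c\,(t_2^2-3^{-n'}p_x(t_1))\in Q_{n,\nu}^q$. Proposition 9 now gives $\operatorname{ar}(Q_{n,\nu}^q)\ge n'-1\ge n-2$. ∎

## 4. Conclusion

### Results

- For non-integer $q>1$, no family of piecewise analytic cones of bounded dimension represents the constraint of $(P_n^q)$ exactly for all $n$, even together with arbitrary semialgebraic constraints. In this sense the question of [1] has a negative answer for every such $q$.
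- For $n\ge6$ and $nq\notin\mathbb Z$, the arity is exactly $n-1$. The least possible dimension of the largest non-semialgebraic cone is then $n+1$ or $n+2$.
- These bounds concern exact descriptions. They do not exclude approximate ones, such as those obtained by quadrature.

### Open questions

- Decide between $n+1$ and $n+2$ for convex formulations.
- Determine the arity when $q\notin\mathbb Z$ and $nq\in\mathbb Z$, where the Burau representation is reducible.
- Treat the small degrees. Lemma 5 does not extend to $n=5$, since $\Gamma$ is then finite for $q=7/6$.
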